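\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\re}{Re}
\newcommand{\Ep}{\widetilde{\mathrm E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Discrete total variation under the multinomial:\\
the variance to all orders, uniformly in the number of bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d=\sum_{i=1}^{n-1}|X_{i+1}-X_i|$, where $X\sim\Mult(N;\frac1n,\dots,\frac1n)$. Bani\'c and
Elezovi\'c expanded $\Var(d)/N$ to three terms for fixed $n$ and conjectured the value of the third.
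We expand it to every order, with no relation assumed between $n$ and $N$:
\[
 \frac{\Var(d)}N=\sum_{j<J}\frac{V_j(N/n)}{N^j}+O_J\Bigl(\frac1{nN^{J-1}}\Bigr)
 \qquad(n\ge5,\ N\ge1).
\]
An expansion of the same kind holds for the cumulant of any order $r\ge2$ when $n>2r$. For $N\ge n$
we obtain the whole series in $1/N$, with remainder $O_K((n/N)^K)$ after $K$ terms, and an explicit
formula for every variance coefficient. In particular the conjectured value
$a_\triangle=\frac1{32}-\frac{4\sqrt3}{243}$ is correct. We also prove that $V_0$ is strictly
increasing. For all large $N$ this settles two further open questions: the variance of the cyclic
statistic decreases in $n$, and $\Var(d)$ is unimodal in $n$, with its global maximum near
$4.005\sqrt N$.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Spread $N$ observations independently and uniformly over $n$ ordered bins, with counts
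$X_1,\dots,X_n$, and put
\[
 D_j=X_{j+1}-X_j,\qquad d=\sum_{j=1}^{n-1}|D_j|,\qquad d^c=d+|X_1-X_n|,\qquad\lambda=\frac Nn .
\]
Whether the bins are crowded or nearly empty, the normalized variance $\sigma^2(n,N)=\Var(d)/N$
stays within $O(1/n)$ of a single increasing function $V(\lambda)$. This function is the first term
of an expansion whose remainders can be bounded for all $n\ge5$ and all $N$ at once. We construct
that expansion and evaluate its coefficients.

The statistic $d$ underlies the comb test of uniformity \cite{CT}. Bani\'c and Elezovi\'c expanded
its mean in \cite{P1}. In \cite{P2} they proved that, for \emph{fixed} $n\ge5$,
\begin{equation}\label{eq:old}
 \sigma^2(n,N)=\alpha(n)-\frac{\beta(n)}N+\frac{\gamma(n)}{N^2}+o(N^{-2}),
\end{equation}
where, with the constants tabulated below,
\[
 \alpha(n)=\sigma_\infty^2-\frac{C_1}n,\qquad
 \beta(n)=\frac{4\sqrt3\,(n-2)}{9\pi}-\frac{(n-2)(n+1)}{2\pi n}.
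\]
The leading term is the normal-theory value of Hoel \cite{Hoel} and Kamat \cite{Kamat}. The term
$\gamma(n)$ contains a lattice constant $a_\triangle$, whose value is Conjecture~7.7 of \cite{P2}.

Three later papers are close to ours. In \cite{P5} the variance is controlled on windows
$n\asymp\sqrt N$, and its maximum on such windows is located. That paper leaves open the value of
$a_\triangle$, the position of the global maximum, and the monotonicity of $\Var(d^c)$ in $n$.
Elezovi\'c \cite{Sparse} fixes $N$ and describes $\Var(d)$ as a polynomial in $1/n$. The paper
\cite{Law} finds the limiting cumulants through order four for fixed $n$. For $n\ge3$ it observes
numerically that skewness and kurtosis converge at rate $1/N$.

Our tools have a long history. Conditioning independent Poisson counts on their total is the method
of Holst \cite{Holst} and Morris \cite{Morris} for sums of functions of single counts; see
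\cite{MJM} for Edgeworth expansions in that setting. We use the contour form of this idea, the
analytic de-Poissonization of Jacquet and Szpankowski \cite{JS}. The function $V$ is a corrected
Poissonized variance in the sense of \cite{HFZ}. The cumulant algebra is due to Brillinger
\cite{Brill} and to Leonov and Shiryaev \cite{LS}. For the statistic $d$, exact Poisson inversion was
used in \cite{Sparse}, and connected clusters of edges in \cite{Law}.

There are two difficulties. First, the cumulant $\kappa_r(d)$ is a sum of about $n^r$ joint
cumulants, so their errors must be controlled simultaneously in $n$ and $N$. Second, the lattice
Edgeworth calculation for two adjacent edges grows quickly with the order. We replace it by an
identity of discrete Tanaka type, which leads to a closed system of differential equations.

\medskip\noindent\textbf{Main results.}
The first result removes the restriction to fixed $n$, to three terms, and to the second cumulant
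(Theorem~\ref{thm:uniform}). For every $r\ge2$ there are entire functions $F_{r,j}$ such that
\[
 \frac{\kappa_r(d)}N=\sum_{j<J}\frac{F_{r,j}(\lambda)}{N^j}
 +O_{r,J}\Bigl(\frac{\lambda(1+\lambda)^{r/2-1}}{N^J}\Bigr)\qquad(n>2r,\ N\ge1).
\]
The second completes \eqref{eq:old} (Theorem~\ref{thm:var}):
\[
 \sigma^2(n,N)=\sum_{l<K}\frac{\alpha_l(n)}{N^l}+O_K\bigl((n/N)^K\bigr)\qquad(5\le n\le N).
\]
Every $\alpha_l(n)$ is given explicitly, and the case $l=2$ proves the conjecture on $a_\triangle$.
The third concerns the dependence on $n$ (Theorem~\ref{thm:shape}). For all large $N$, $\Var(d^c)$
decreases strictly in $n\ge3$, while $\Var(d)$ increases up to
$\sqrt{K_0N}+K_0\gamma_2/\beta_1+O(N^{-1/2})$ and decreases from there on.

We use the following constants; all but the last come from \cite{P2,P5}.
\[
\begin{array}{c|c|l}
\text{symbol}&\text{value}&\text{meaning}\\\hline
\sigma_\infty^2&8/3+(4\sqrt3-12)/\pi&\text{limit of }\alpha(n)\\
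C_1&10/3+(8\sqrt3-20)/\pi&\text{effect of the two end bins}\\
\beta_1&(8\sqrt3-9)/(18\pi)&\text{limit of }\beta(n)/n\\
\gamma_2&-1/(32\pi)-8\sqrt3/(243\pi)&\text{limit of }\gamma(n)/n^2\text{ (value proved here)}\\
K_0&C_1/\beta_1=16.0429\ldots&\text{scale of the maximizer}\\
c&1/(2\pi\sqrt3)&\text{constant in the probability of a triple tie}
\end{array}
\]

\section{Preliminaries: the Poisson model and the edge variables}

\subsection{Poisson expectations and exact inversion}

For $z\in\mathbb C$ let $p_k=p_k(z)=e^{-z}z^k/k!$, with $p_k=0$ for $k<0$. Then
\begin{equation}\label{eq:p}
 p_k'=p_{k-1}-p_k,\qquad kp_k=zp_{k-1}.
\end{equation}
Let $\Phi$ be a function of $q$ counts with $\Phi(x)=O((1+|x|)^j)$. The sum
$\Ep_z\Phi=\sum_x\Phi(x)\prod_ip_{x_i}(z)$ is entire in $z$. For $z>0$ it is the expectation under
independent Poisson counts of mean $z$. By \eqref{eq:p},
\begin{equation}\label{eq:gen}
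 \frac{d}{dz}\Ep_z\Phi=\Ep_z\sum_i\bigl[\Phi(X+\mathbf e_i)-\Phi(X)\bigr].
\end{equation}
Since $|p_k(z)|=e^{|z|-\re z}p_k(|z|)$, the function $\Ep_z\Phi$ and each of its derivatives is
\begin{equation}\label{eq:growth}
 O\bigl((1+|z|)^je^{q(|z|-\re z)}\bigr)\qquad(z\in\mathbb C).
\end{equation}

For an entire function $g$ of a variable $\zeta$ define
\begin{equation}\label{eq:av}
 \av g=\frac{N!}{N^N}[\zeta^N]\,e^{N\zeta}g(\zeta)
 =\frac{N!}{2\pi N^N}\int_{-\pi}^{\pi}e^{N(e^{i\vartheta}-i\vartheta)}g(e^{i\vartheta})\,d\vartheta .
\end{equation}
The total of $n$ Poisson counts has mean $nz$, and given the total the counts are multinomial.
Extracting the term in which the total is $N$ gives
\begin{equation}\label{eq:inv}
 \E\Phi(X)=\av{\Ep_{\lambda\zeta}\Phi}.
\end{equation}

Two Poisson moments occur in the variance:
\[
 m(z)=\Ep_z|D_1|,\qquad \psi(z)=\Ep_z|D_1||D_2| .
\]
The first is classical; see \cite[Lemma~3.1]{Sparse}. With $w_i=e^{-2z}I_i(2z)$, where $I_i$ is the
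modified Bessel function,
\begin{equation}\label{eq:m}
 m=2z(w_0+w_1),\qquad m'=2w_0,\qquad m''=-4(w_0-w_1).
\end{equation}

\subsection{The expansion of Poisson edge moments}

\begin{lemma}[Expansion in a sector]\label{lem:sector}
Let $r_1,\dots,r_s\ge1$ be integers with sum $r$, and let $f(z)=\Ep_z\prod_{i\le s}|D_i|^{r_i}$.
There are $\delta>0$ and constants $f_k,t_k$, with $t_0=1$, such that
\[
 f(z)\sim\sum_{k\ge0}f_kz^{r/2-k},\qquad
 \sum_kp_k(z)^3\sim c\sum_{k\ge0}t_kz^{-1-k}
\]
as $z\to\infty$, uniformly in $|\arg z|\le\delta$. Both expansions may be differentiated term by term.
\end{lemma}

\begin{proof}
\emph{Step 1 (the characteristic function).} For $D=(D_1,\dots,D_s)$ we have
\[
 \Ep_ze^{i\theta\cdot D}=e^{-z\Psi(\theta)},\qquad
 \Psi(\theta)=\sum_{j=1}^{s+1}\bigl(1-e^{i(\theta_{j-1}-\theta_j)}\bigr),\qquad\theta_0=\theta_{s+1}=0 .
\]
On $[-\pi,\pi]^s$ the function $\re\Psi$ vanishes only at $0$, where its Hessian is positive
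definite. Also $\Psi(0)=0$ and $\nabla\Psi(0)=0$, so $\Psi=O(|\theta|^2)$. Hence there are
$\delta,\epsilon>0$ such that $\re(\omega\Psi)\ge\epsilon|\theta|^2$ on this cube whenever
$|\omega|=1$ and $|\arg\omega|\le2\delta$. Write $z=\omega h^{-2}$ with $0<h\le1$. All estimates
below are uniform in $\omega$.

\emph{Step 2 (the point masses).} Let $\chi$ be smooth, even, supported in $(-\pi,\pi)^s$, and equal
to $1$ near $0$. The mass of $\{D=x\}$ is a Fourier coefficient of $e^{-z\Psi}$. Every derivative of
the periodic function $(1-\chi)e^{-z\Psi}$ is exponentially small in $|z|$. This part therefore
contributes $O(h^M(1+|x|)^{-M})$ for every $M$, and may be discarded. The other part is
$h^sg_h(hx)$, where
\[
 g_h(y)=(2\pi)^{-s}\int_{\mathbb R^s}e^{-i\xi\cdot y}\,
 \chi(h\xi)\,e^{-\omega h^{-2}\Psi(h\xi)}\,d\xi .
\]
The function $h^{-2}\Psi(h\xi)=\int_0^1(1-\tau)\,\xi^{\top}\Psi''(\tau h\xi)\,\xi\,d\tau$ is smooth
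for $(h,\xi)\in[-1,1]\times\mathbb R^s$, and its derivatives grow polynomially in $\xi$. So each
derivative of $\chi(h\xi)e^{-\omega h^{-2}\Psi(h\xi)}$ is bounded by a polynomial times
$e^{-\epsilon|\xi|^2}$. Thus $h\mapsto g_h$ is a smooth map from $[-1,1]$ to the Schwartz space.
Since $g_{-h}(y)=g_h(-y)$, Taylor's formula in that space gives
\begin{equation}\label{eq:even}
 \tfrac12\bigl(g_h(y)+g_h(-y)\bigr)=\sum_{k<K}h^{2k}\varphi_k(y)+O(h^{2K}).
\end{equation}

\emph{Step 3 (summation).} The weight $\Pi(y)=\prod_i|y_i|^{r_i}$ is even and homogeneous of degree
$r$. Therefore
\[
 h^rf(z)=\sum_{k<K}h^{2k}\,h^s\sum_{x\in\mathbb Z^s}(\Pi\varphi_k)(hx)+O(h^{2K}).
\]
On each orthant, $\Pi\varphi_k$ agrees with a Schwartz function that vanishes on the coordinate
hyperplanes. Its Riemann sum there is a product trapezoidal rule. The Euler--Maclaurin formula,
applied to one variable at a time, expands this sum in even powers of $h$. We obtain
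$f(z)\sim\sum_k\tilde f_k(\omega)|z|^{r/2-k}$.

By induction on $k$, the $k$th term is a locally uniform limit, as $\rho\to\infty$, of the analytic
functions $\rho^{k-r/2}[f(\rho z)-\sum_{i<k}f_i(\rho z)^{r/2-i}]$. It is thus analytic and positively
homogeneous, so it equals $f_kz^{r/2-k}$ for a constant $f_k$.

For the second expansion take $s=2$ and $x=0$ in Step~2, and argue in the same way from
\eqref{eq:even}. At $\omega=1$, $g_0$ is the centered normal density with covariance
$\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$, so $g_0(0)=c$. Cauchy's estimate
justifies differentiation in $|\arg z|\le\delta$.
\end{proof}

\section{Cumulant decomposition and the uniform expansion}

\subsection*{Plan of the proof}
This section proves that the expansion exists, for every cumulant. Section~\ref{sec:adj} evaluates
$\psi$, which is all that is missing for the variance coefficients. Section~\ref{sec:bound} proves a
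bound on $(\psi/z)'$ over the whole positive axis. The expansion is assembled in
Section~\ref{sec:syn}, and Section~\ref{sec:shape} combines it with that bound.

\subsection{Exact structure of the cumulants}

In the Poisson model, the joint cumulant of $|D_{i_1}|,\dots,|D_{i_j}|$ vanishes unless the indices
fill an interval. Otherwise the variables split into two independent groups. Let $\Lambda_{j,s}(z)$
be the sum of these cumulants over the $j$-tuples whose set of entries is $\{1,\dots,s\}$, and put
\[
 U_j=\sum_{s=1}^j\Lambda_{j,s},\qquad W_j=\sum_{s=1}^js\,\Lambda_{j,s},\qquad
 \bar U_j(z)=U_j(z)/z .
\]
For $s<n$, a path on $n$ bins has $n-s$ intervals of $s$ edges, and a cycle has $n$. So for $j<n$
the $j$th Poisson cumulant is $nU_j-\varepsilon W_j$. Here and below $\varepsilon=1$ for $d$ and
$\varepsilon=0$ for $d^c$. For example,
\begin{equation}\label{eq:UW}
 U_1=W_1=m,\qquad U_2=2z+2\psi-3m^2,\qquad W_2=2z+4\psi-5m^2 .
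\end{equation}

Each of $U_j,W_j$ is a linear combination of products of the moments in Lemma~\ref{lem:sector}. Each
product has total degree $j$ and involves at most $2j$ counts, with repetitions counted. Hence
$U_j,W_j$ vanish at $0$ and have expansions in the powers $z^{j/2-k}$ in a sector. The entire
functions $\bar U_j,W_j$ and their derivatives satisfy \eqref{eq:growth} with $q=2j$.

The functional \eqref{eq:av} is linear, and $\av1=1$. Although it is not positive, the usual
moment--cumulant formula defines its joint cumulants. We write them as $\av{g_1;\dots;g_q}$. Thus
$\av{g_1;g_2}=\av{g_1g_2}-\av{g_1}\av{g_2}$.

\begin{proposition}[Exact decomposition]\label{prop:dec}
For real $\lambda\ge0$ put $Y_j(\zeta)=N\zeta\,\bar U_j(\lambda\zeta)-\varepsilon W_j(\lambda\zeta)$ and
\begin{equation}\label{eq:dec}
 \mathcal K_{r,N}(\lambda)=\frac1N\sum_{q=1}^r\frac1{q!}
 \sum_{\substack{j_1+\dots+j_q=r\\ j_i\ge1}}\frac{r!}{j_1!\cdots j_q!}\,\av{Y_{j_1};\dots;Y_{j_q}}.
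\end{equation}
For $n>r$, the $r$th multinomial cumulant of the statistic is $\kappa_r=N\mathcal K_{r,N}(N/n)$.
\end{proposition}

\begin{proof}
When $\lambda=N/n$ and $j\le r$, $Y_j$ is the $j$th Poisson cumulant at $z=\lambda\zeta$. Put
$Y=\sum_{j\le r}Y_j\theta^j/j!$. By \eqref{eq:inv}, the multinomial moment generating series in
$\theta$ agrees with $\av{e^Y}$ through order $r$. Now take the coefficient of $\theta^r/r!$ in the
formal identity $\log\av{e^Y}=\sum_{q\ge1}\av{Y;\dots;Y}/q!$, whose $q$th term has $q$ entries.
\end{proof}

\subsection{The correction for a fixed total}

The entries $Y_j$ in \eqref{eq:dec} carry a factor $N$. The next lemma shows that each entry after
the first also costs a factor $1/N$.

\begin{lemma}[Expansion of the joint cumulants]\label{lem:depo}
Fix $q,J\ge1$, $M\ge0$ and $\epsilon,\tau\in(0,1)$. Let $g_1,\dots,g_q$ be entire, and suppose that
\[
 |g_i(\zeta)|\le1\quad(|\zeta-1|\le\epsilon),\qquad
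 |g_i(\zeta)|\le N^Me^{\tau_iN(1-\re\zeta)}\quad(|\zeta|=1),
\]
where $\tau_i\ge0$ and $\sum\tau_i\le\tau$. Then
\[
 \av{g_1;\dots;g_q}=\sum_{q-1\le j<J}N^{-j}\,\mathcal D_{q,j}(g_1,\dots,g_q)+O(N^{-J}).
\]
Each $\mathcal D_{q,j}$ is a universal multilinear form in finitely many derivatives at $\zeta=1$.
The implied constant depends only on the fixed parameters.
\end{lemma}

\begin{proof}
By \eqref{eq:av}, $\av{e^{\theta\zeta}}=(1+\theta/N)^N$. So the $k$th cumulant of $\zeta$ is
\begin{equation}\label{eq:zeta}
 (-1)^{k-1}(k-1)!\,N^{1-k}.
\end{equation}
In particular $\av{(\zeta-1)^k}$ is a polynomial in $1/N$ divisible by $N^{-\lceil k/2\rceil}$.

Let $g$ be the product of a subfamily of the $g_i$. Let $T$ be its Taylor polynomial at $1$ of degree
$2J-1$. By Stirling's formula, the weight in \eqref{eq:av} is
$O(\sqrt N e^{-N(1-\cos\vartheta)})$. On the arc $|\zeta-1|\le\epsilon/2$ we have
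$g-T=O(\vartheta^{2J})$, so this arc contributes $O(N^{-J})$ to $\av{g-T}$. The rest of the circle
contributes $O(N^{qM+1/2}e^{-(1-\tau)N\epsilon^2/8})$. Hence $\av g=\av T+O(N^{-J})$. Substitution in
the moment--cumulant formula gives the expansion, with $j$ starting at $0$.

It remains to show that $\mathcal D_{q,j}=0$ for $j<q-1$. By multilinearity it is enough to prove
$\av{\zeta^{k_1};\dots;\zeta^{k_q}}=O(N^{1-q})$ for fixed $k_i\ge0$. For $q\ge2$ this cumulant is zero
if some $k_i=0$. Otherwise we use the Leonov--Shiryaev formula \cite{LS}, which is a purely algebraic
identity. It expresses the cumulant as a sum over the partitions of the $\sum k_i$ factors that
connect the $q$ groups. Each partition contributes the product of the cumulants of its blocks $B$. By
\eqref{eq:zeta} this product is a constant times $N^{-\sum_B(|B|-1)}$. A block joins at most $|B|$
groups, so connectedness forces $\sum_B(|B|-1)\ge q-1$.
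\end{proof}

The first terms, with all derivatives taken at $1$, are
\begin{equation}\label{eq:first}
 \av g=g-\frac{g''}{2N}+\frac{8g'''+3g''''}{24N^2}+\cdots,\qquad
 \av{g;g}=-\frac{(g')^2}N+\frac{2g'g''+g'g'''+\frac12(g'')^2}{N^2}+\cdots .
\end{equation}
The choice $g(\zeta)=m(\lambda\zeta)$ recovers the limit $-1/(\pi n)$ of the disjoint covariance
found in \cite{P2}.

\subsection{The uniform expansion}

\begin{theorem}[All cumulants, all orders]\label{thm:uniform}
Fix $r\ge2$, and let $\kappa_r$ be the $r$th cumulant of $d$ or of $d^c$. There are entire functions
$F_{r,j}$, vanishing at $0$, such that for every $J\ge1$, all $N\ge1$ and all $n>2r$,
\begin{equation}\label{eq:uniform}
 \frac{\kappa_r}N=\sum_{j<J}\frac{F_{r,j}(\lambda)}{N^j}
 +O_{r,J}\Bigl(\frac{\lambda(1+\lambda)^{r/2-1}}{N^J}\Bigr).
\end{equation}
As $\lambda\to\infty$ they have termwise differentiable expansions
\begin{equation}\label{eq:F}
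 F_{r,j}(\lambda)\sim\sum_{k\ge0}f_{r,j,k}\,\lambda^{r/2-k}.
\end{equation}
The function $F_{r,0}$ is the same for both statistics. We have $f_{r,j,0}=0$ if $j=0$ or if the
statistic is $d^c$. Moreover, for $\nu\ge0$ and real $0\le\lambda\le N/(2r+1)$,
\begin{equation}\label{eq:deriv}
 \mathcal K_{r,N}^{(\nu)}(\lambda)=\sum_{j<J}\frac{F_{r,j}^{(\nu)}(\lambda)}{N^j}
 +O_{r,J,\nu}\Bigl(\frac{(1+\lambda)^{r/2-\nu}}{N^J}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Expand \eqref{eq:dec} by multilinearity and differentiate $\nu$ times in $\lambda$. The result is a
fixed linear combination of terms $N^{q-w-1}\av{g_1;\dots;g_q}$, where
\[
 g_i=\zeta^{\nu_i+1}\bar U_{j_i}^{(\nu_i)}(\lambda\zeta)\quad\text{or}\quad
 g_i=\zeta^{\nu_i}W_{j_i}^{(\nu_i)}(\lambda\zeta).
\]
Here $\sum\nu_i=\nu$, and $w$ counts the entries of the second kind. On a small fixed disc about $1$,
Lemma~\ref{lem:sector} bounds the two kinds by constant multiples of
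\[
 (1+\lambda)^{j_i/2-1-\nu_i}\quad\text{and}\quad(1+\lambda)^{j_i/2-\nu_i}.
\]
Divide each $g_i$ by a large enough multiple of its bound. By \eqref{eq:growth} and
$1+\lambda\le2N$, the quotients satisfy the hypotheses of Lemma~\ref{lem:depo} with
$\tau_i=2j_i/(2r+1)$. These numbers sum to $2r/(2r+1)<1$.

Apply that lemma with $J+q$ in place of $J$. Our term expands in the powers $N^{-j}$ with $j\ge w$.
Its coefficients are $O((1+\lambda)^{r/2-(q-w)-\nu})$, and the remainder after the powers $j<J$ is
$N^{-J}$ times the same bound. Define $F_{r,j}$ as the total coefficient of $N^{-j}$ when $\nu=0$.
The forms $\mathcal D_{q,j}$ commute with differentiation in $\lambda$, so \eqref{eq:deriv} follows.

Each $F_{r,j}$ is a linear combination of products of functions
$\lambda^k\bar U_{j_i}^{(k)}(\lambda)$ and $\lambda^kW_{j_i}^{(k)}(\lambda)$. It is therefore entire
and satisfies \eqref{eq:F}. Only terms with $w=0$ contribute when $j=0$ or $\varepsilon=0$, whereas
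the power $\lambda^{r/2}$ needs $w=q\ge1$. This proves the assertions about $F_{r,0}$ and $f_{r,j,0}$.

For $\lambda\ge1$, \eqref{eq:uniform} is the case $\nu=0$ of \eqref{eq:deriv}. To treat
$\lambda\le1$, fix $N$ and let $n\to\infty$. The statistic lies in $[0,2N]$ and equals $2N$ with
probability tending to $1$. Hence $\mathcal K_{r,N}(0)=0$ for every $N$. Letting $N\to\infty$ in
\eqref{eq:deriv} gives $F_{r,j}(0)=0$, by induction on $j$. So the remainder vanishes at $\lambda=0$,
and the case $\nu=1$ of \eqref{eq:deriv} shows that it is $O(\lambda N^{-J})$.
\end{proof}

\begin{corollary}[The series in $1/N$]\label{cor:dense}
Put $\alpha_{r,l}(n)=\sum_{k=0}^{l+1}f_{r,\,l+1-k,\,k}\;n^{k-1}$. For $K\ge1$ and $2r<n\le N$,
\[
 \kappa_r=N\lambda^{r/2-1}\Bigl[\sum_{l<K}\frac{\alpha_{r,l}(n)}{N^l}+O_{r,K}\bigl((n/N)^K\bigr)\Bigr].
\]
\end{corollary}

\begin{proof}
Take $J=K+1$ in \eqref{eq:uniform}, and keep the terms with $j+k\le K$ in \eqref{eq:F}. Since
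$1\le\lambda\le N$, every error is $O(\lambda^{r/2-1-K})$. Now use
$N^{-j}\lambda^{1-k}=n^{k-1}N^{1-j-k}$ and $f_{r,0,0}=0$.
\end{proof}

For fixed $n$ this proves the rate $O(1/N)$ observed in \cite{Law}, for the skewness when $n\ge7$ and
for the kurtosis when $n\ge9$.

\section{Adjacent pairs: closed form and coefficients}\label{sec:adj}

\subsection{Reduction to ties}

Put $s_k=\sum_{j>k}p_j-\sum_{j\le k}p_j$, so that $s_k'=2p_k$ and $s_{k-1}=s_k+2p_k$. Define
\[
 t=\sum p_k^3,\quad t_-=\sum p_k^2p_{k-1},\quad t_+=\sum p_k^2p_{k+1},\quad
 u=\sum p_k^2s_k,\quad v=\sum p_kp_{k+1}s_k .
\]
By \eqref{eq:p} we have $zt_-=\sum kp_k^3$, $z^2t_+=\sum k^2p_k^3$ and $zv=\sum(k+1)p_{k+1}^2s_k$.
Termwise differentiation gives the closed system
\begin{gather}
 t'=3(t_--t),\qquad(zt_-)'=3z(t_+-t_-),\qquad(z^2t_+)'=3z^2(t-t_+),\label{eq:t}\\
 u'=2v-2u-4t_-+2t,\qquad(zv)'=2z(u-v+t_+).\label{eq:uv}
\end{gather}

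\begin{proposition}[Closed form of the adjacent moment]\label{prop:psi}
For all $z$,
\begin{align}
 \psi'&=\tfrac13-2(zu)'+\bigl(12z-\tfrac43\bigr)t,\label{eq:psi1}\\
 \psi&=\tfrac13z-2zu-\tfrac43zt+4z^2(t+t_-+t_+).\label{eq:psi}
\end{align}
\end{proposition}

\begin{proof}
Sort a triple $x$ increasingly. Let $g,h\ge0$ be its lower and upper gaps, and put $\Delta(x)=gh$.
The average of $|x_1-x_2||x_2-x_3|$ over permutations of $x$ is
\[
 \tfrac13(g^2+h^2+3gh)=\tfrac16\sum_{i<j}(x_i-x_j)^2+\tfrac23\Delta(x).
\]
Hence $\psi=z+\frac23\Ep_z\Delta$, which is also in \cite[Proposition~5.1]{Sparse}. We claim that
\begin{equation}\label{eq:tanaka}
 \sum_{i=1}^3\bigl[\Delta(x+\mathbf e_i)-\Delta(x)\bigr]
 =-1+\sum_{i<j:\ x_i=x_j}|2(x_k-x_i)-1|-2\cdot\mathbf 1[x_1=x_2=x_3],
\end{equation}
where $k$ is the third index. If $g,h\ge1$, the left side is
$(g-1)h+(g+1)(h-1)+g(h+1)-3gh=-1$. It is $2(h-1)$ if $g=0<h$, it is $2g$ if $h=0<g$, and it is $0$ if
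$g=h=0$. The right side has the same value in each case.

Each of the three pairs in \eqref{eq:tanaka} contributes the expectation
\begin{align*}
 \sum_kp_k^2\sum_j|2j-2k-1|\,p_j&=\sum_kp_k^2\bigl[2zs_{k-1}-(2k+1)s_k\bigr]\\
 &=2z(u+2t)-u-2z(v-2t_-)=6zt-(zu)',
\end{align*}
by \eqref{eq:p} and \eqref{eq:uv}. So \eqref{eq:gen} gives
$(\Ep_z\Delta)'=-1-3(zu)'+(18z-2)t$, which is \eqref{eq:psi1}. By \eqref{eq:t},
\[
 \bigl(z^2(t+t_-+t_+)\bigr)'=z(2t+t_-),\qquad(zt)'=t+3z(t_--t).
\]
Thus the two sides of \eqref{eq:psi} have the same derivative. Both vanish at $0$.
\end{proof}

Put $a=t-t_-$ and $b=t-t_+$. Then \eqref{eq:t} becomes
\begin{equation}\label{eq:ab}
 t'=-3a,\qquad(za)'=t-6za+3zb,\qquad(zb)'=2t-b-3z(a+b).
\end{equation}
Let $\mathcal Ly=zy''+(4z+1)y'+2y$. Eliminating $v$ from \eqref{eq:uv} gives the first identity
below, and \eqref{eq:ab} gives the second. The third is a combination of the two:
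\begin{equation}\label{eq:L}
 \mathcal Lu=2t-10za+8zb,\qquad\mathcal Lt=-t+6za-9zb,\qquad\mathcal L(9u+8t)=14zt'+10t .
\end{equation}

\subsection{The adjacent coefficients}

\begin{theorem}[All adjacent coefficients]\label{thm:psi}
The numbers $t_k$ of Lemma~\ref{lem:sector} satisfy
\begin{equation}\label{eq:rec}
 27k\,t_k=3(3k^2-3k+1)\,t_{k-1}-(k-1)^3\,t_{k-2}\qquad(k\ge1,\ t_{-1}=0,\ t_0=1).
\end{equation}
We have $\psi(z)\sim\bigl(\frac13+\frac{2\sqrt3}\pi\bigr)z+c\sum_{k\ge0}\psi_kz^{-k}$, where
$\psi_0=-\frac43$ and, for $k\ge1$,
\begin{equation}\label{eq:psik}
 \psi_k=\frac{4(4k+3)}{9k}\,t_k-\frac{12}k\,t_{k+1}
 -\frac{2\,k!^3}{9\,(2k+1)!}\sum_{j=0}^k(7j+2)\binom{2j}j\frac{t_j}{j!}.
\end{equation}
In particular $t_1=\frac19$, $t_2=\frac2{81}$, $t_3=\frac{14}{2187}$, and
$\psi_1=-\frac8{81}$, $\psi_2=-\frac{40}{729}$.
\end{theorem}

\begin{proof}
Since $e^{3z}t=\sum z^{3k}/k!^3$, we have $(z\partial_z+3z)^3t=27z^3t$. The operator
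$(z\partial_z+3z)^3-27z^3$ maps $z^s$ to
\[
 s^3z^s+3(3s^2+3s+1)z^{s+1}+27(s+1)z^{s+2}.
\]
Comparing coefficients of $z^{1-k}$ proves \eqref{eq:rec}.

By Lemma~\ref{lem:sector}, \eqref{eq:t} and \eqref{eq:psi}, the function $y=9u+8t$ has a termwise
differentiable expansion in the powers $z^{-k}$, $k\ge0$. Its constant term is zero, because
$\mathcal Ly=O(1/z)$ by \eqref{eq:L}. Write $y\sim c\sum y_kz^{-k-1}$, with $y_{-1}=0$. Then
\eqref{eq:L} gives $(4k+2)y_k=k^2y_{k-1}+2(7k+2)t_k$. The solution is
\[
 y_k=\frac{k!^3}{(2k+1)!}\sum_{j=0}^k(7j+2)\binom{2j}j\frac{t_j}{j!}.
\]
The coefficient of $z^{-k-1}$ in \eqref{eq:psi1} gives
\[
 -k\psi_k=\tfrac29k\,(y_k-8t_k)+12t_{k+1}-\tfrac43t_k,
\]
which is \eqref{eq:psik}. Finally $zu\to-\frac23c$, and \eqref{eq:t} gives
$zt_\pm=c(1-\frac2{9z}+O(z^{-2}))$. Substitution in \eqref{eq:psi} yields the linear term and $\psi_0$.
\end{proof}

The value $c\psi_0=-2\sqrt3/(9\pi)$ is the constant $a_*$ of \cite{P2}. After rescaling,
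\eqref{eq:rec} is the recurrence of Zagier's Ap\'ery-like sequence $\mathbf B$ \cite{Zagier}, namely
$27^kt_k/k!=1,3,9,21,9,\dots$.

\section{Adjacent pairs: a global bound}\label{sec:bound}

In this section $z$ is real and nonnegative. We bound $\eta=\frac32(\psi/z)'$ from below. By
Proposition~\ref{prop:psi}, $\eta=-3u'+6(a+b)$. Since $u'(0)=4$ and $a(0)=b(0)=1$, we have $\eta(0)=0$.

Let $\mathcal My=zy''+(4z+2)y'+6y$. Then $\mathcal Mu'=(\mathcal Lu)'$, and \eqref{eq:ab} and
\eqref{eq:L} give
\begin{align*}
 \mathcal Mu'&=6t-6a-8b+36za-54zb,\\
 \mathcal M(a+b)&=3t-4a+b-2t_+/z+18za-27zb .
\end{align*}
Consequently
\begin{equation}\label{eq:eta}
 \mathcal M\eta=-6a+30b-12\,t_+/z .
\end{equation}

\begin{lemma}[Tie probabilities]\label{lem:ties}
For $z\ge1$ we have $zb\le t/3\le za$ and $zt\ge c$.
\end{lemma}

\begin{proof}
For $A=za/t$ and $B=zb/t$, the system \eqref{eq:ab} reads
\[
 A'=1-6A+3B+3A^2/z,\qquad B'=2-3A-3B+(3A-1)B/z .
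\]
Write $A=\frac13+\frac P{9z}$ and $B=\frac13-\frac R{9z}$. Then
\[
 P'=3-6P-3R+\frac{3P}z+\frac{P^2}{3z^2},\qquad
 R'=\Bigl(3-\frac1z\Bigr)(P-R)+\frac{PR}{3z^2}.
\]
At $z=1$ the numbers $e^3t,\ e^3t_-,\ e^3t_+$ are the sums $\sum_kk^i/k!^3$ for $i=0,1,2$. Their values
are $2.1297\ldots$, $1.2641\ldots$, $1.5428\ldots$. So $0.65<P(1)<0.67$ and $0.51<R(1)<0.53$, and the
point $(P,R)$ starts inside the open pentagon
\[
 0<P<\tfrac67,\qquad0<R<1,\qquad P-R<0.63 .
\]
Suppose that it first meets the boundary at some $z>1$. We exclude the sides in turn. In each case
the derivative points strictly inward, which is impossible at a first contact.
\begin{itemize}
\item If $R=1$, then $R'<2(P-1)+P/3\le0$.
\item If $P=0$ and $R<1$, then $P'=3(1-R)>0$.
\item If $R=0$ and $P>0$, then $R'=(3-1/z)P>0$.
\item If $P=\frac67$, then $R>0.227$, and $P'\le\frac{33}{49}-3R<0$.
\item If $P-R=0.63$, then $P\ge0.63$, and $(P-R)'\le3-3P-1.26+0.21P<0$.
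\end{itemize}
Hence $P,R>0$ on $[1,\infty)$, which is the first claim. It implies $(zt)'=t-3za\le0$. Since
$zt\to c$, the second claim follows.
\end{proof}

\begin{lemma}[Lower bound for $\eta$]\label{lem:eta}
We have $\eta\ge4ze^{-3z}$ on $[0,1]$, and $z^2\eta\ge2c$ on $[1,\infty)$.
\end{lemma}

\begin{proof}
Write $e^{3z}\eta=\sum H_jz^j$, with $H_{-1}=H_0=0$. Equation \eqref{eq:eta} becomes
\[
 (j+1)(j+2)H_{j+1}=2jH_j+3H_{j-1}+\rho_j,
\]
where
\[
 \rho_{3k}=\frac{12(2k+1)}{k!^2(k+1)!},\qquad\rho_{3k+1}=-\frac{30}{k!^2(k+1)!},\qquad
 \rho_{3k+2}=\frac6{k!\,(k+1)!^2}.
\]
Thus $(H_1,\dots,H_5)=(6,-3,1,\frac34,-\frac15)$ and $\sum_{j\ge5}|\rho_j|<6$. The sum
$S=\sum_{j\ge6}|H_j|$ is finite because $\eta$ is entire. Divide the recurrence by $(j+1)(j+2)$ and
sum over $j\ge5$. This gives
\[
 42S\le10\bigl(\tfrac15+S\bigr)+3\bigl(\tfrac34+\tfrac15+S\bigr)+6,
\]
so $S<0.4$. On $[0,1]$ the term $\frac34z^4$ therefore dominates all later terms together, and
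$e^{3z}\eta\ge6z-3z^2+z^3\ge4z$.

Now let $G=z^2\eta$ and $z\ge1$. By \eqref{eq:eta} and Lemma~\ref{lem:ties},
\[
 zG''+(4z-2)G'-2\Bigl(1-\frac1z\Bigr)G=-6z\,(za-5zb+2t-2b)\le-4c\Bigl(1-\frac1z\Bigr).
\]
So $Q=G-2c$ satisfies $zQ''+(4z-2)Q'\le2(1-1/z)Q$. The first part gives $Q(1)\ge4e^{-3}-2c>0$, and
Theorem~\ref{thm:psi} gives $Q(z)\to0$. If $Q$ took a negative value, it would have a negative minimum
at some $z>1$. At that point the left side of the inequality is nonnegative and the right side is
negative, a contradiction.
\end{proof}

\section{Synthesis of the variance expansion}\label{sec:syn}

\subsection{The coefficients}

Define
\begin{equation}\label{eq:V}
 V(z)=2+\frac{2\psi(z)-3m(z)^2}z-m'(z)^2,
\end{equation}
where $m$ and $\psi$ are given by \eqref{eq:m} and \eqref{eq:psi}. With $(\cdot)_k$ the rising
factorial, put
\[
 m_k=\frac{(1/2)_k^2}{(1-2k)\,4^kk!},\qquad M_s=\frac{\Gamma(N+1)}{n^s\,\Gamma(N+1-s)} .
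\]

\begin{theorem}[The variance to all orders]\label{thm:var}
\emph{(i)} There are entire functions $V_j$ such that, for $J\ge1$, $n\ge5$ and $N\ge1$,
\[
 \sigma^2(n,N)=\sum_{j<J}\frac{V_j(\lambda)}{N^j}+O_J\Bigl(\frac1{nN^{J-1}}\Bigr).
\]
The first two are $V_0=V$ and, in the notation \eqref{eq:UW},
\[
 V_1=-\tfrac12zU_2''-W_2+2zm'(m'+m'')+z^2\bigl(m'm'''+\tfrac12(m'')^2\bigr).
\]

\emph{(ii)} For $K\ge1$ and $5\le n\le N$,
\[
 \sigma^2(n,N)=\sum_{l<K}\frac{\alpha_l(n)}{N^l}+O_K\bigl((n/N)^K\bigr).
\]
Here $\alpha_l(n)$ is the coefficient of $N^{1-l}$ in the formal large-$N$ expansion of
\begin{equation}\label{eq:all}
\begin{split}
 &2(n-1)\lambda+2(n-2)\Bigl[\Bigl(\frac13+\frac{2\sqrt3}\pi\Bigr)\lambda+c\sum_{k\ge0}\psi_kM_{-k}\Bigr]\\
 &\quad+\frac4\pi(n-2)(n-3)\sum_{j,k\ge0}m_jm_kM_{1-j-k}
 -\frac4\pi(n-1)^2\Bigl(\sum_{k\ge0}m_kM_{1/2-k}\Bigr)^2 .
\end{split}
\end{equation}
For $l\ge1$, $\pi n\,\alpha_l(n)$ is a polynomial of degree at most $l+1$ over $\mathbb Q(\sqrt3)$.

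\emph{(iii)} We have $\alpha_0=\alpha$, $\alpha_1=-\beta$, and
\begin{align*}
 \alpha_2(n)=\gamma(n)&=-\frac{n(n+1)}{32\pi}-\frac{8\sqrt3\,n(n-2)}{243\pi}+\frac{n-1}{8\pi n},\\
 \alpha_3(n)&=-\frac{n^4-n^3+2n^2-4n-8}{256\pi n}-\frac{8\sqrt3\,n(n-2)(5n-9)}{2187\pi}.
\end{align*}
Moreover $a_\triangle=\frac1{32}-\frac{4\sqrt3}{243}$, so Conjecture~7.7 of \cite{P2} holds.
\end{theorem}

\begin{proof}
The estimates are Theorem~\ref{thm:uniform} and Corollary~\ref{cor:dense}, with $V_j=F_{2,j}$ and
$\alpha_l=\alpha_{2,l}$. The corollary also gives the degree bound. From now on, functions inside
$\av\cdot$ are evaluated at $\lambda\zeta$. Proposition~\ref{prop:dec} gives
\[
 \Var(d)=\av{nU_2-W_2}+(n-1)^2\av{m;m}.
\]
Substituting $n=N/\lambda$ and using \eqref{eq:first} gives $V_0$ and $V_1$. By \eqref{eq:UW}, the
same identity reads
\begin{equation}\label{eq:three}
 \Var(d)=2(n-1)\lambda+2(n-2)\av\psi+(n-2)(n-3)\av{m^2}-(n-1)^2\av m^2 .
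\end{equation}

To identify $\alpha_l(n)$ we may fix $n\ge5$. The standard expansion of $I_0$ gives
$m'\sim(\pi z)^{-1/2}\sum_k(1/2)_k^2/(k!\,(4z)^k)$. By Lemma~\ref{lem:sector}, it follows that
$m\sim2\sqrt{z/\pi}\sum_km_kz^{-k}$. Apply Lemma~\ref{lem:depo}, with $q=1$ and $\tau=4/5$, to $m$,
$m^2$ and $\psi$. It replaces each power $z^s$ in their expansions by the series
$\lambda^s\sum_jN^{-j}\mathcal D_{1,j}(\zeta^s)$.

This series is the Stirling expansion of $M_s$. Indeed, after division by $\lambda^s$ the
coefficients of both are polynomials in $s$. They agree at every positive integer $s$, since then
$\av{\zeta^s}=N(N-1)\cdots(N-s+1)/N^s$. This proves \eqref{eq:all}. These polynomials have rational
coefficients, which gives the assertion about $\mathbb Q(\sqrt3)$.

For (iii) we use
\[
 M_{-k}=\frac{n^k}{(N+1)_k},\qquad M_{1/2-k}=\frac{n^kM_{1/2}}{(N+\frac12)_k},\qquad
 nM_{1/2}^2=N+\frac14+\frac1{32N}-\frac1{128N^2}+O(N^{-3}),
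\]
together with $(m_0,\dots,m_3)=(1,-\frac1{16},-\frac3{512},-\frac{15}{8192})$. Up to errors
$O(N^{-3})$, we get
\begin{align*}
 \av\psi&=\Bigl(\frac13+\frac{2\sqrt3}\pi\Bigr)\lambda-\frac{2\sqrt3}{9\pi}
   -\frac{4\sqrt3\,n}{243\pi N}-\frac{4\sqrt3\,n(5n-9)}{2187\pi N^2},\\
 \av{m^2}&=\frac{4\lambda}\pi-\frac1{2\pi}-\frac n{32\pi N}-\frac{n(3n-8)}{256\pi N^2},\\
 \av m^2&=\frac{4\lambda}\pi-\frac{n-2}{2\pi n}-\frac{n^2-4n-4}{32\pi nN}
   -\frac{3n^3-18n^2+20n+8}{256\pi nN^2}.
\end{align*}
Substitution in \eqref{eq:three} gives $\alpha_0,\dots,\alpha_3$. By \cite[Lemma~7.5]{P2}, the
coefficient of $1/N$ in $\Cov(|D_1|,|D_2|)=\av\psi-\av m^2$ is
$a_\triangle n/\pi-(n+1)/(8\pi n)$. Comparison with the first and third lines determines
$a_\triangle$.
\end{proof}

The hypothesis $n\ge5$ cannot be weakened, since for $n=2,3,4$ the expansion contains terms that
oscillate with $N$ \cite[Section~8]{P2}. The conditional formulas for $\gamma(3;N)$ and $\gamma(4;N)$
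in \cite{P2}, and for the cyclic coefficient in \cite[Theorem~3.10]{P5}, now hold unconditionally.

As a check, we compare the truncations with the values of $N(\alpha(n)-\sigma^2(n,N))$ at $N=2000$
reported in \cite{P2}.
\begin{center}
\begin{tabular}{r|r|r|r}
$n$&three terms&four terms&value in \cite{P2}\\\hline
$50$&$4.0039$&$4.0042$&$4.0042$\\
$100$&$8.3994$&$8.4022$&$8.4023$\\
$200$&$17.4060$&$17.4283$&$17.4299$
\end{tabular}
\end{center}

\subsection{The leading profile}

\begin{theorem}[Monotonicity of $V$]\label{thm:mono}
We have $V(0)=0$, $V(\infty)=\sigma_\infty^2$ and $V'>0$ on $[0,\infty)$. On this half-line,
$V'(z)\asymp(1+z)^{-2}$ and $V(z)\asymp z/(1+z)$.
\end{theorem}

\begin{proof}
The value at $0$ comes from Theorem~\ref{thm:uniform}. Comparing Theorem~\ref{thm:var}(iii) with the
formula for $\alpha_{2,l}$ in Corollary~\ref{cor:dense} gives
\begin{equation}\label{eq:Vinf}
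 V(z)\sim\sigma_\infty^2-\frac{\beta_1}z+\frac{\gamma_2}{z^2}+\cdots,\qquad
 V_1(z)\sim-C_1z+\cdots .
\end{equation}
It remains to prove $V'>0$, since the two order estimates then follow from \eqref{eq:Vinf}. By
\eqref{eq:V} and \eqref{eq:m},
\[
 V'=\tfrac43\eta+4Z,\qquad Z=(w_0-w_1)(w_0-3w_1).
\]
In particular $V'(0)=4$.

Let $0<z\le1$. We have $Z=(w_0-2w_1)^2-w_1^2\ge-w_1^2$ and $I_1(2z)\le zI_1(2)<1.6z$. By
Lemma~\ref{lem:eta} and $e^z\ge ez$,
\[
 e^{4z}V'\ge\tfrac{16}3ze^z-10.24z^2>0 .
\]

Let $z\ge1$. Now we use $Z=2(w_0-w_1)^2-(w_0^2-w_1^2)\ge-(w_0^2-w_1^2)$. The product series
$I_0(2z)^2-I_1(2z)^2=\sum_k\frac{(2k)!}{k!^3(k+1)!}z^{2k}$ can be written as
\[
 z^2(w_0^2-w_1^2)=\frac18\sum_{k\ge0}\frac{2k+1}{16^k}\binom{2k}k^2\,p_{2k+2}(4z).
\]
The weights $(2k+1)16^{-k}\binom{2k}k^2$ decrease, and begin $1,\frac34$. Also
$\sum_{k\ge0}p_{2k+2}(4z)=\frac12(1-e^{-4z})^2\le\frac12$, and $p_2(4z)\le8e^{-4}<0.15$. The right
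side is therefore less than $\frac18(\frac38+\frac{0.15}4)<0.052$. By Lemma~\ref{lem:eta},
$z^2V'\ge\frac83c-0.208>0.03$.
\end{proof}

It follows that the remainder in Theorem~\ref{thm:var}(i) is $O_J(N^{1-J}V(\lambda))$ for all
$n\ge5$. So the expansion also has a uniform \emph{relative} error, however sparse the histogram is.

\section{Variance as the number of bins changes}\label{sec:shape}

The location in part (ii) below was studied in \cite{P5} on windows $n\asymp\sqrt N$. The new point
is that both parts cover every $n$.

\begin{theorem}[Global shape]\label{thm:shape}
There is $N_0$ such that the following hold for $N\ge N_0$.

\emph{(i)} $\Var(d^c)$ is strictly decreasing in $n\ge3$.

\emph{(ii)} $\Var(d)$ is strictly increasing for $2\le n\le x_N$ and strictly decreasing for
$n\ge x_N$, where $x_N$ is a real number satisfying
\[
 x_N=\sqrt{K_0N}+\frac{K_0\gamma_2}{\beta_1}+O(N^{-1/2}),\qquad
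 \frac{K_0\gamma_2}{\beta_1}\approx-5.25 .
\]
In particular, every global maximizer is $\lfloor x_N\rfloor$ or $\lceil x_N\rceil$.
\end{theorem}

\begin{proof}
Write $\mathcal K=\mathcal K_{2,N}$ on $[0,N/5]$. For $n\ge5$ the variance is $N\mathcal K(N/n)$.

(i) For $d^c$ the expansions \eqref{eq:F} have no linear term, so $F_{2,j}'=O((1+\lambda)^{-2})$ for
each $j$. By \eqref{eq:deriv} with $J=3$ and $\nu=1$,
\[
 \mathcal K'=V'+O\bigl(N^{-1}(1+\lambda)^{-2}\bigr).
\]
For large $N$ this is positive on $[0,N/5]$, by Theorem~\ref{thm:mono}. To compare $n=3,4,5$ we use
$\Var(d^c)=\sigma_\infty^2N-\beta_1n+O(1/N)$, which holds for fixed $n\ge3$ \cite[Section~7.1]{P2}.

(ii) By \eqref{eq:F}, $V_j''=O(\lambda^{-3})$ for each $j$. So \eqref{eq:deriv} with $J=3$ and
$\nu=2$ gives $\mathcal K''=V''+O(N^{-1}\lambda^{-3})$ on $[1,N/5]$. Since
$V''\sim-2\beta_1\lambda^{-3}$, there is a fixed $\lambda_0$ such that $\mathcal K''<0$ on
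$[\lambda_0,N/5]$ for large $N$. On $[0,\lambda_0]$ we have $\mathcal K'=V'+O(1/N)>0$. Thus
$\mathcal K'$ has at most one zero.

For $\lambda\asymp\sqrt N$, \eqref{eq:deriv} and \eqref{eq:Vinf} give
\[
 \mathcal K'(\lambda)=\frac{\beta_1}{(\lambda+\gamma_2/\beta_1)^2}-\frac{C_1}N+O(N^{-2}).
\]
Hence $\mathcal K'$ changes sign from positive to negative at a point
$\lambda_N=\sqrt{N/K_0}-\gamma_2/\beta_1+O(N^{-1/2})$. Set $x_N=N/\lambda_N$. To compare
$n=2,\dots,5$ we use $\sigma^2(n,N)\to\alpha(n)$, which holds for fixed $n\ge2$
\cite[Theorem~3.4]{P2}, and the strict increase of $\alpha$.
\end{proof}

\begin{corollary}[Normal limit]
If $n\to\infty$ and $N^2/n\to\infty$, then $(d-\E d)/\sqrt{NV(N/n)}$ converges in distribution to a
standard normal variable. The same holds for $d^c$.
\end{corollary}

\begin{proof}
The hypotheses force $N\to\infty$. Theorem~\ref{thm:uniform} with $J=1$ and Theorem~\ref{thm:mono}
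give $\kappa_2=NV(\lambda)(1+O(1/n+1/N))$. For $r\ge3$ and $n>2r$, the same expansion gives
$\kappa_r=O_r(N\lambda(1+\lambda)^{r/2-2})$. Hence
\[
 \frac{\kappa_r}{(NV(\lambda))^{r/2}}
 =O_r\Bigl(\Bigl(\frac{N\lambda}{(1+\lambda)^2}\Bigr)^{1-r/2}\Bigr)
 =O_r\bigl(\min(n,N^2/n)^{1-r/2}\bigr)\longrightarrow0 .
\]
The method of moments completes the proof.
\end{proof}

\section*{Conclusion}

The three-term formula \eqref{eq:old} is the beginning of an expansion that holds to every order,
for every ratio $N/n$, and for every cumulant. For the variance, the tie identity \eqref{eq:tanaka}
determines all the coefficients, including $a_\triangle$. The same identity gives the monotonicity of
the leading profile, and with it the global shape of the variance as a function of $n$.

We have not computed the implied constants or the threshold $N_0$. In particular, we do not decide
whether Theorem~\ref{thm:shape}(i) extends to every $N\ge2$. The expansions are asymptotic, and no
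convergence is claimed.

\end{document}
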